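# Exactly minimax detection for $l_q^n$-balls with $l_p^n$-balls removed: the case $p>q$ and large amplitudes

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* minimax hypothesis testing, least favourable priors, sparse signals, degenerate asymptotics.

**Abstract**

The mean $v$ of an $n$-dimensional Gaussian vector with unit covariance is tested for being zero against the alternative $\|v\|_p\ge R_1$, $\|v\|_q\le R_2$, where $0<q<p<\infty$. Write $R_1^p=kb^p$ and $R_2^q=kb^q$. Ingster found the minimax second kind error probability up to a remainder $o(1)$, except for non-integer $k=O(\log n)$.

We remove the remainder. Suppose that the level $\alpha$ is at least $\varepsilon$, that the minimax error is at least $\varepsilon$ away from its trivial values $0$ and $1-\alpha$, and that $b\ge b_0(p,q,\varepsilon)$. Then the uniform prior on the signed permutations of an explicit vector $(s,\dots,s,t,0,\dots,0)$ is exactly least favourable, and its likelihood ratio test is exactly minimax. There is one exception: $p>2$, with $t$ positive and exponentially small in $b^2$. In that case the test is minimax up to $n^{-1/2}$.

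We also find the sharp asymptotics at a fixed level for all $k=n^{o(1)}$, which settles the missing case. The fractional part of $k$ can change the limit when $k=O(\sqrt{\log n\log\log n})$.

## 1 Introduction

### 1.1 Setting

The observation is $x=v+\xi\in R^n$, where $\xi$ is standard Gaussian. Its law is denoted by $P_v$. We test $H_0:v=0$ against $H_1:v\in V_n$, where

$$V_n=\Big\{v:\ \sum_i|v_i|^p\ge R_1^p,\ \ \sum_i|v_i|^q\le R_2^q\Big\},\qquad 0<q<p<\infty,\quad 0<R_1\le R_2 .$$

The minimax second kind error probability at level $\alpha$ is

$$\beta_n(\alpha)=\inf_{\psi:\ E_0\psi\le\alpha}\ \sup_{v\in V_n}E_v(1-\psi).$$

We describe the radii by the *amplitude* $b>0$ and the *effective sparsity* $k\ge1$:

$$kb^p=R_1^p,\qquad kb^q=R_2^q .$$

The standard normal density and distribution function are $\varphi$ and $\Phi$.

### 1.2 Discussion

The closest work is Ingster (1998), where $k$ is denoted by $nh_n$. Its principal case is $p>q$, $b\to\infty$, since for $p\le q$ and for bounded $b$ earlier methods give Gaussian asymptotics. Theorems 1–3 of that paper show that a product of three-point priors is asymptotically least favourable when $k/\log n\to\infty$. The limits are of the Gaussian, infinitely divisible and degenerate types found in Ingster (1997). Integer values of $k$ are covered as well. For non-integer $k=O(\log n)$ only an upper bound is given. For the general theory see Ingster and Suslina (2003).

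Later work on sparse alternatives gives separation rates (Baraud, 2002; Collier, Comminges and Tsybakov, 2017; Chhor, Mukherjee and Sen, 2022), adaptive attainment of the detection boundary (Donoho and Jin, 2004), and error exponents (Mukherjee and Sen, 2020). Exact solutions are classical when symmetry or convexity singles out the prior; see Burnashev (1979). Pinelis (2010) finds worst directions for norm-based tests by majorization. We know of no exact solution for $V_n$ with general $p>q$.

Here such a solution is obtained in the principal case of Ingster (1998), by one argument for all three types of asymptotics. We locate the worst alternative of a single explicit test.

Several ideas are borrowed.

- Lagrange multipliers for the two constraints were used by Ingster (1998, Section 8) for additive functionals.
- Vectors $(s,\dots,s,t,0,\dots,0)$ are known to be extremal for additive functionals in entropy inequalities. Berry and Sanders (2003) find them by varying three coordinates at a time.
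- Lemma 4.1 uses a single signal at a random position, the model of Burnashev and Begmatov (1990).

The power function of our test is not additive. The main work is to show that interactions between coordinates are too weak to move its extremum.

Section 2 contains the results. Sections 3–6 give the proofs, apart from two lemmas which are proved in Section 7.

## 2 Main results

### 2.1 The exact solution

Consider the vectors

$$w(j,y)=(\underbrace{a,\dots,a}_{j},y,0,\dots,0),\qquad ja^p+y^p=R_1^p,\quad 0\le y\le a. \tag{2.1}$$

Ordered by $j$ and then by $y$, they form a continuous path. Along it $a$ decreases and $\|w\|_q$ strictly increases. Moreover $\|w(j,0)\|_q^q=j^{1-q/p}R_1^q$, while $R_2^q=k^{1-q/p}R_1^q$. So for $k<n$ the path leaves $V_n$ at a unique point

$$v^*=(\underbrace{s,\dots,s}_{m},t,0,\dots,0),\qquad m=\lfloor k\rfloor,\quad 0\le t<s,$$

which is determined by

$$ms^p+t^p=R_1^p,\qquad ms^q+t^q=R_2^q. \tag{2.2}$$

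We have $b\le s\le(k/m)^{1/p}b$. For integer $k$, $s=b$ and $t=0$.

The *orbit* of a vector is the set of its signed permutations. A set is *invariant* if it is a union of orbits. Let $\pi^*$ be the uniform prior on the orbit of $v^*$. Its likelihood ratio is

$$L(x)=\frac1{n\binom{n-1}{m}}\sum_{j=1}^nZ_j\,e_m(Y_{-j}),\qquad Y_i=e^{-s^2/2}\cosh sx_i,\quad Z_j=e^{-t^2/2}\cosh tx_j. \tag{2.3}$$

Here $e_m$ is the elementary symmetric polynomial, and $Y_{-j}$ omits the $j$-th coordinate. Choose $L_\alpha$ with $P_0(L>L_\alpha)=\alpha$ and put

$$\psi^*=\mathbf 1_{\{L>L_\alpha\}},\qquad A=\{L\le L_\alpha\},\qquad B(v)=P_v(A),\qquad \beta^*=B(v^*).$$

We call the parameters *exceptional* if

$$p>2\quad\text{and}\quad 0<t<\exp\{-b^2/(12p)\}.$$

**Theorem 1** *For any $0<q<p<\infty$ and $\varepsilon>0$ there is $b_0=b_0(p,q,\varepsilon)$ with the following property. Let $n,R_1,R_2,\alpha$ satisfy*

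$$b\ge b_0,\qquad \alpha\ge\varepsilon,\qquad \varepsilon\le\beta_n(\alpha)\le1-\alpha-\varepsilon .$$

*Then $k<n$, and the following statements hold.*

*1. If the parameters are not exceptional, then*

$$\beta_n(\alpha)=\max_{v\in V_n}B(v)=\beta^* .$$

*Thus $\pi^*$ is least favourable. The test $\psi^*$ is the only minimax test up to null sets, and the maximum is attained only on the orbit of $v^*$.*

*2. If the parameters are exceptional, then*

$$\beta^*\le\beta_n(\alpha)\le\max_{v\in V_n}B(v)\le\beta^*+n^{-1/2}.$$

**Remark 2.1** 1. For fixed $\alpha$, the theorem applies for all large $n$ whenever $b\to\infty$ and $\beta_n(\alpha)$ has a limit in $(0,1-\alpha)$, whatever the type of this limit. The proof gives no numerical value of $b_0$. The cases $p\le q$ and $b<b_0$ are not treated.

2. By (2.2), $k-m\le C(p,q)(t/s)^q$. Exceptional values of $k$ therefore lie in exponentially short intervals immediately to the right of the integers.

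3. Some exception is necessary for $p>2$. Fix $n,m,s,\alpha$ and let $t\downarrow0$. The sets $A$ stay between two fixed centred balls, so (4.1) below gives $B(w(m,0))-B(v^*)\ge ct^2-Ct^p>0$. A minimax test exists by weak compactness, and $\psi^*$ is the only level $\alpha$ test with Bayes error $\beta^*$. Hence $\beta_n(\alpha)>\beta^*$.

### 2.2 Degenerate case: arbitrary effective sparsity

Define $z_n$ by $n\Phi(-z_n)=1$.

**Theorem 2** *Fix $0<q<p<\infty$ and $\alpha\in(0,1)$. For any sequence of radii with $\log k=o(\log n)$,*

$$\beta_n(\alpha)=(1-\alpha)\,\Phi(z_n-s)^m\,\Phi(z_n-t)+o(1).$$

This includes the sequences left open in Theorem 3 of Ingster (1998). The upper bound given there can be far from the truth. For example, for $k=3/2$ and $b=z_n-\log z_n$ that bound tends to $1-\alpha$. However, $\beta_n(\alpha)\to0$, because $s/b$ is a constant greater than one.

For $\vartheta\in[0,1]$, let $w\in[0,1]$ be the root of $pw^q-qw^p=(p-q)\vartheta$ and put $\delta(\vartheta)=(w^q-w^p)/(p-q)$. This function is positive on $(0,1)$ and zero at the endpoints.

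**Corollary 2.1** *In Theorem 2 let $k\to\infty$ and*

$$k\Phi(b-z_n)\to\lambda\in(0,\infty),\qquad k-\lfloor k\rfloor\to\vartheta,\qquad \frac{k}{\sqrt{\log n\log\log n}}\to\gamma .$$

*If $0<\gamma\le\infty$, then*

$$\beta_n(\alpha)\to(1-\alpha)\exp\big\{-\lambda e^{\sqrt2\,\delta(\vartheta)/\gamma}\big\}.$$

*If $\gamma=0$ and $0<\vartheta<1$, then $\beta_n(\alpha)\to0$.*

Ingster's limit is $(1-\alpha)e^{-\lambda}$. His condition $k/\log n\to\infty$ can thus be weakened to $\gamma=\infty$, and this order is sharp.

## 3 Proof of Theorem 1: the lower bound and a reduction

The set $A$ is invariant, so $B$ is constant on orbits. The Neyman–Pearson lemma gives $\beta_n(\alpha)\ge\beta^*$. If $\max_{V_n}B=\beta^*$, every minimax test is most powerful against the mixture over $\pi^*$. It then equals $\psi^*$ almost everywhere, because $L$ is analytic and non-constant.

For the upper bound, consider sequences of problems such that

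$$b\to\infty,\qquad kb^q=o(\sqrt n),\qquad \alpha\ge\varepsilon,\qquad \varepsilon\le\beta^*\le1-\alpha-\varepsilon. \tag{3.1}$$

**Proposition 3.1** *Under (3.1), $\max_{V_n}B\le\beta^*+n^{-1/2}$ for large $n$. If in addition the parameters are not exceptional, the maximum is attained only on the orbit of $v^*$.*

We first deduce Theorem 1. If it fails, there is a sequence of counterexamples with $b\to\infty$.

Fix an even integer $r>p$. By Hölder's inequality, $S=\sum v_i^r\ge kb^r$ on $V_n$. Under $P_v$ the mean of $\sum x_i^r$ exceeds its null value by at least $S$, and its variance is at most $C(n+S^{2-2/r})$. Since $\alpha\ge\varepsilon$ and $\beta_n(\alpha)\ge\varepsilon$, Chebyshev's inequality forces $kb^r=O(\sqrt n)$. Therefore $n\to\infty$ and $kb^q=o(\sqrt n)$.

Suppose that $\beta^*<\varepsilon/2$ along a subsequence. By continuity we can multiply both radii by some $\sigma<1$ so that the new value of $\beta^*$ is $\varepsilon/2$. This preserves $k$. It does not decrease the minimax error, since $\sigma x+\sqrt{1-\sigma^2}\,\xi'$, with $\xi'$ an independent copy of $\xi$, has law $P_{\sigma v}$.

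Inequality (4.2) below does not use (3.1). Applied to the rescaled problem, it gives $\varepsilon\le Ckn^{-1/2}e^{\sigma^2s^2/2}$, so $\sigma b\to\infty$. Proposition 3.1 now yields $\beta_n(\alpha)\le\varepsilon/2+n^{-1/2}$, which is impossible.

Hence the original sequence satisfies (3.1) with $\varepsilon/2$ in place of $\varepsilon$. By Proposition 3.1 it cannot consist of counterexamples.

## 4 Preliminaries to the upper bound

The positive constants $c,C$ may depend on $p,q,\varepsilon$, on the sequence of problems, and on fixed numbers $M$. They do not depend on $n$ or $v$. All assertions are for large $n$.

The function $\ell=\log L$ is convex, so $A$ is invariant and convex. Every section of such a set parallel to an axis is a symmetric interval. Its $P_v$-probability is therefore non-increasing in each $|v_i|$.

Let $T_i=T_i(x_{-i})$ be the half-length of the section of $A$ in direction $i$, with $T_i=0$ for an empty section. Then

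$$D_i(v):=-\partial_iB(v)=E_v\big[\varphi(T_i-v_i)-\varphi(T_i+v_i)\big]. \tag{4.1}$$

This is positive for $v_i>0$.

**Lemma 4.1** *Let $\mu$ be a product measure on $R^n$. Suppose that $d\le3$ of its factors, $\nu_1,\dots,\nu_d$, are signed measures of total mass zero, and that the others are probability measures. Suppose that at least $3n/4$ factors are laws $N(a,1)$ with $a\in K\subset[0,1]$. Then for any $r_l\in[1,2]$,*

$$|\mu(A)|\le C\prod_{l=1}^d n^{1/r_l-1}\sup_{a\in K}\Big\|\frac{d\nu_l}{dN(a,1)}\Big\|_{L_{r_l}(N(a,1))}.$$

**Proof.** Assign to the signed factors disjoint blocks of $N=\lfloor n/4\rfloor$ factors $N(a_j,1)$. Let $\nu$ occupy position $i$. By invariance, we may exchange it with a factor $j$ of its block and average over $j$.

On the block together with $i$, the resulting measure has density

$$\frac1N\sum_je^{a_jx_i-a_j^2/2}\,\frac{d\nu}{dN(a_j,1)}(x_j)$$

with respect to $N(0,1)\times\prod_jN(a_j,1)$. Given $x_i$, the summands are independent and centred, and the exponential factors are at most $e^{|x_i|}$.

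For independent centred variables and $1\le r\le2$, von Bahr and Esseen (1965) proved that $E|\sum X_j|^r\le2\sum E|X_j|^r$. This bounds the total variation on each block by the corresponding factor in the statement. Total variation norms multiply over the blocks. ∎

Put

$$H=\sqrt{2\log n},\quad \rho(y)=\big(\min(y,H-y)\big)_+,\quad \omega(y)=\exp\Big\{-\int_y^\infty\rho\Big\},\quad \Omega=(1+\rho)^3\omega .$$

Thus $\omega(y)$ equals $n^{-1/2}e^{y^2/2}$ on $[0,H/2]$, equals $e^{-(H-y)^2/2}$ on $[H/2,H]$, and equals $1$ beyond $H$. The function $\Omega$ is bounded, and $\Omega(y)\le C\Omega(y')$ for $y\le y'$.

Let $U$ be the set of non-negative vectors with at most $\sqrt n$ coordinates greater than $1$. Since $R_2^q=o(\sqrt n)$, all mean vectors used below belong to $U$.

Denote by $\partial_i^0$ the operation of subtracting the value at $v_i=0$. For $v\in U$, distinct indices $i_1,\dots,i_d$ with $d\le3$, and orders $0\le h_l\le3$, we have

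$$|\partial_{i_1}^{h_1}\cdots\partial_{i_d}^{h_d}B(v)|\le C\prod_l\big(1+\rho(v_{i_l})\big)^{h_l}\omega(v_{i_l}). \tag{4.2}$$

To see this, apply Lemma 4.1 to $\nu=\partial_y^hN(y,1)$. For $h\ge1$ the norm is

$$e^{(r-1)(y-a)^2/2}\,\big\|He_h\big(\xi_1+(r-1)(y-a)\big)\big\|_r ,$$

where $He_h$ is the Hermite polynomial. For $h=0$ it is at most $e^{(r-1)(y-a)^2/2}+C$. Take $r=1+\rho(y)/y$, with $r=2$ at $y=0$. Then $n^{1/r-1}e^{(r-1)y^2/2}=\omega(y)$, and (4.2) follows from $|y-a|\le\max(y,1)$.

Since $D_i$ vanishes at $v_i=0$, (4.2) implies

$$D_i(v)\le C\min(1,v_i)\,\Omega(v_i). \tag{4.3}$$

From now on assume (3.1), and put

$$\kappa=1+\rho(s),\qquad y_0=\begin{cases}0,&p\le2,\\ e^{-s^2/(6p)},&p>2.\end{cases}$$

**Lemma 4.2** *We have*

$$s\le H+C,\qquad c\le m\omega(s)\le C\kappa,\qquad n^{-1/2}e^{s^2/5}\le\omega(s)\le e^{-\rho(s)^2/2}. \tag{4.4}$$

*For fixed $M\ge0$ and $y_0<y\le s+M$,*

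$$(1+|s-y|)\,(s/y)^{(p-2)_+}\,\Omega(y)\le\omega(s)\,e^{C\kappa-c\kappa|s-y|}. \tag{4.5}$$

**Proof.** Removing the coordinates of $v^*$ one at a time gives $\varepsilon\le B(0)-B(v^*)\le C(m+1)\omega(s)$.

By (3.1), no test separates $P_0$ from the mixture with both errors less than $\varepsilon$. The test $\max|x_i|>H$ then shows that $s\le H+C$.

Next count the coordinates with $|x_i|>w=\min(2s,H)$. The null mean is $\mu_0\le ne^{-w^2/2}$. On the orbit of $v^*$ the mean is $\mu_0+\Delta$, where

$$\Delta\ge m\big(\Phi(-\rho(s))-2\Phi(-w)\big)\ge cm\,e^{-\rho(s)^2/2}/\kappa .$$

The variances do not exceed the means, so $\Delta\le C(1+\sqrt{\mu_0})\le C\sqrt n\,e^{-w^2/4}$. Since $n^{-1/2}e^{w^2/4-\rho(s)^2/2}=\omega(s)$, this gives $m\omega(s)\le C\kappa$.

The function $\rho$ is 1-Lipschitz. This gives the upper bound on $\omega(s)$, and (4.5) for $y\ge s$. For $y\le s\le H$ the shape of $\rho$ gives

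$$\int_y^s\rho\ge\max\{(s-y)\rho(s)/2,\ (s-y)^2/4\}.$$

If $s>H$, use this with $H$ in place of $s$. In both cases $\int_0^s\rho\ge s^2/5$ and $\int_y^s\rho\ge c\kappa(s-y)-C$.

For $1\le y\le s$, (4.5) follows from $s/y\le1+s-y$ and $1+\rho(y)\le\kappa+s-y$. For $y_0<y<1$ its left side is at most $Cs^{p+1}e^{s^2/6}n^{-1/2}\le\omega(s)e^{-s^2/40}$, and $\kappa\le1+s$. ∎

It suffices to prove Proposition 3.1 along subsequences. We may therefore assume one of two cases.

- $\kappa=O(1)$. Then $s=H+O(1)$ and $m=O(1)$.
- $\kappa\to\infty$. Then $m\to\infty$.

## 5 The upper bound: proof of Proposition 3.1

### 5.1 Two lemmas on the power function

For a function $g$ of one variable, $g[\cdot,\cdot]$ and $g[\cdot,\cdot,\cdot]$ denote its divided differences. For distinct indices put

$$D[i,j]=\frac{D_i-D_j}{v_i-v_j},\qquad D[1,i,j]=\frac{D[1,i]-D[i,j]}{v_1-v_j}.$$

Interchanging $v_i$ and $v_j$ turns $D_i$ into $D_j$. Hence $D[i,j]$ is the mean of $(\partial_i-\partial_j)D_i$ over the segment joining $v$ to the interchanged vector. In the same way, $D[1,i,j]$ is a mean of $(\partial_1-\partial_j)D[1,i]$. These formulas define both quantities when coordinates coincide.

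**Lemma 5.1** *If $v\in U$, $B(v)\ge\varepsilon/2$ and $v_i\ge s$, then*

$$D_i(v)\ge\omega(s)\exp\{-C\kappa+\kappa(v_i-s)/4\}.$$

**Lemma 5.2** *Fix $M$. Let $v\in U$, $B(v)\ge\varepsilon/2$ and $s\le v_1\le s+M$. If $v_1-M\le v_i\le v_1$, then $D[1,i]\ge cD_1$. If also $v_1-M\le v_j\le v_i$, then $D[1,i,j]\ge cD[1,i]$.*

Both lemmas are proved in Section 7.

### 5.2 Conditions at a maximum point

Let $v$ maximize $B$ on the compact set $V_n$, with $v_1\ge\dots\ge v_n\ge0$. Then $B(v)\ge\beta^*\ge\varepsilon$. Strict monotonicity of $B$ gives $\sum v_i^p=R_1^p$.

We also have $v_1\ge s$. Indeed, on the polytope $\{\zeta\in[0,1]^n:\sum\zeta_i\le m+(t/s)^q\}$ the strictly convex function $\sum\zeta_i^{p/q}$ has maximum $m+(t/s)^p$. It is attained only at vertices having a coordinate equal to $1$. If $v_1<s$, the point $\zeta_i=(v_i/s)^q$ contradicts this.

Suppose now that $v_1>v_i\ge v_j>0$ with $i\ne j$. Vary these three coordinates while keeping both norms fixed. The two constraint gradients are independent. So there is a function $g(y)=\lambda y^{p-1}-\mu y^{q-1}$ such that

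$$D_l=g(v_l)\quad(l=1,i,j),\qquad D[i,j]\ge g[v_i,v_j]. \tag{5.1}$$

For $v_i\ne v_j$ the last relation is an equality. For $v_i=v_j$ it is the second order necessary condition in the tangent direction which raises $v_i$ and lowers $v_j$ equally. In particular,

$$v_l^{1-q}D_l=\lambda v_l^{p-q}-\mu,\qquad l=1,i,j. \tag{5.2}$$

We claim that $\lambda\le Cv_i^{2-p}\Omega(v_i)$. If $v_j\le v_i/2$, subtracting the equations for $i$ and $j$ gives $\lambda\le Cv_i^{1-p}D_i$, and (4.3) applies. If $v_j>v_i/2$, take the divided difference of $y^{1-q}g(y)$ at $v_i,v_j$. The product rule and (5.1) give

$$\lambda\le Cv_i^{2-p}\big(|D[i,j]|+D_i/v_i\big),$$

and (4.2), (4.3) apply.

Next subtract the equations (5.2) for $1$ and $i$. Use $v_1^{p-q}-v_i^{p-q}\le Cv_1^{p-q-1}(v_1-v_i)$, the bound (4.3), and $v_1/\max(1,v_i)\le1+v_1-v_i$. The result is

$$D_1\le C(1+v_1-v_i)(v_1/v_i)^{p-2}\,\Omega(v_i).$$

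If $y_0<v_i\le s+M$, then Lemma 5.1 and (4.5) turn this into

$$e^{\kappa(v_1-s)/4}\le(1+v_1-s)^{p+1}e^{C\kappa-c\kappa|s-v_i|}.$$

Since $\kappa\ge1$, we have proved that

$$v_1>v_i\ge v_j>0,\quad y_0<v_i\le s+M\quad\Longrightarrow\quad (v_1-s)+|s-v_i|\le C. \tag{5.3}$$

### 5.3 The form of a maximum point

*Step 1: $v_1\le s+C$.* Lower to $s$, one after another, the coordinates which exceed $s$. During this process $B$ increases and remains at most $1$. By Lemma 5.1 and (4.4),

$$\sum_{v_l\ge s+1}e^{\kappa(v_l-s)/4}\le me^{C\kappa}.$$

For $\kappa=O(1)$ this proves the claim.

Let $\kappa\to\infty$. For a large fixed $M$, the same inequality gives $\sum_{v_l>s+M}v_l^p\le ms^p/3$. Also $\sum_{v_l\le1}v_l^p\le R_2^q=o(ms^p)$. Since $R_1^p\ge ms^p$ and $m\to\infty$, at least two coordinates lie in $(1,s+M]$. Either $v_1\le s+M$, or (5.3) applies to these two coordinates.

*Step 2: there are no $i\ne j$ with $v_1>v_i\ge v_j>0$ and $v_i>y_0$.* Suppose there are. By Step 1 and (5.3), $v_1-v_i\le C$. Lemma 5.2 gives $D[1,i]\ge cD_1$. By the product rule, equations (5.2) for $1$ and $i$ then give $\lambda\ge cs^{2-p}D_1$.

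On the other hand, $\lambda(v_1^{p-q}-v_j^{p-q})\le v_1^{1-q}D_1$. Hence $v_1-v_j\le C$ as well. By Lemma 5.2 and (5.1),

$$0<cD[1,i]\le D[1,i,j]\le g[v_1,v_i,v_j]. \tag{5.4}$$

The function $g$ satisfies

$$y^2g''=(p+q-3)\,yg'-(p-1)(q-1)\,g .$$

Moreover $g(v_1)=D_1$, and $g'=D[1,i]$ somewhere in $[v_j,v_1]$. This interval has bounded length, so on it

$$\sup|g''|\le Cs^{-1}\big(D_1+D[1,i]+\sup|g''|\big).$$

Thus $\sup|g''|\le CD[1,i]/s$. This contradicts (5.4), since $s\to\infty$.

Let $j$ now denote the number of coordinates equal to $v_1$. Since $v_1\ge s$, we have $j\le m$. Step 2 leaves two possibilities:

(i) $v=w(j,y)$ with $y_0<y<v_1$;

(ii) $v_l\le y_0$ for all $l>j$.

### 5.4 Comparison along the path (2.1)

Along the path,

$$p\,\frac{dB}{d(y^p)}=a^{1-p}D_1-y^{1-p}D_{j+1}.$$

Consider points of the path at which $s\le a\le s+C$ and $B\ge\varepsilon/2$. By Lemma 5.1, the first term is at least $\Lambda=s^{1-p}\omega(s)e^{-C_1\kappa}$ for some constant $C_1$. For a sufficiently large fixed $M$,

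$$p\,\frac{dB}{d(y^p)}\quad\begin{cases}\ \ge\Lambda-Cn^{-1/2}y^{2-p},&0<y\le y_0,\\ \ \ge\Lambda/2,&y_0<y\le s-M,\\ \ >0,&s-M<y<a.\end{cases} \tag{5.5}$$

The first line follows from (4.3). The second follows from (4.3), (4.5) and

$$y^{1-p}\min(1,y)\le s^{1-p}(s/y)^{(p-2)_+}(1+s-y).$$

For the third, Lemma 5.2 gives $D_{j+1}\le D_1(1-c(a-y))$, while $(a/y)^{p-1}\le1+C(a-y)/s$.

In case (i), moving forward along the path strictly increases $B$. Therefore $v=v^*$.

Consider case (ii), and let $a$ be the height of $w(j,0)$. The $l_q$ constraint gives

$$j(a^p-v_1^p)=\sum_{l>j}v_l^p\le y_0^{p-q}\big((m-j)s^q+t^q\big).$$

Since $ja^p\ge ms^p$, it follows that $a-v_1=o(1)$. Delete the small coordinates of $v$, which can only increase $B$. Then raise the remaining ones to $a$. By (4.3) and (4.5),

$$B(v)-B(w(j,0))\le\Lambda e^{C\kappa}y_0^{p-q}\big((m-j)s^q+t^q\big). \tag{5.6}$$

By (4.4) the right side is at most $e^{Cs}y_0^{p-q}=o(1)$. So $B(w(j,0))\ge\varepsilon-o(1)$.

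Now follow the path from $w(j,0)$ to $v^*$. For $p\le2$ the first range in (5.5) is empty. For $p>2$ the negative term costs at most $Cn^{-1/2}$ on each piece of the path, and $n^{-1/2}=o(\Lambda y_0^p)$ by (4.4). Every complete piece therefore gives a net gain of at least $c\Lambda s^p$, and the condition $B\ge\varepsilon/2$ persists along the way.

Suppose that either $j<m$, or $t$ is positive and at least $\sqrt{y_0}$. Integration of (5.5) then gives

$$B(v^*)-B(w(j,0))\ge c\Lambda\big((m-j)s^p+t^p\big).$$

Since $e^{C\kappa}y_0^{(p-q)/2}\to0$, this exceeds the right side of (5.6). That contradicts the maximality of $v$.

So in case (ii) we have $j=m$, and either $t=0$ or $0<t<\sqrt{y_0}$. If $t=0$, the $l_q$ constraint and $v_1\ge s$ force $v=v^*$. Otherwise the parameters are exceptional, because $s\ge b$. In that case, by (4.3),

$$B(v)\le B(\underbrace{s,\dots,s}_m,0,\dots,0)\le B(v^*)+Ct^2n^{-1/2}\le\beta^*+n^{-1/2}.$$

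This proves Proposition 3.1.

## 6 The degenerate case: proof of Theorem 2 and Corollary 2.1

Write $z=z_n$ and $F=\Phi(z-s)^m\Phi(z-t)$. Passing to a subsequence, let $F\to F_\infty$.

First suppose that $0<F_\infty<1$, and put $d=z-s$. Then $m\Phi(-d)\asymp1$, $d\ge-C$ and $d=o(z)$.

Choose $\eta>0$ with $\eta z\to\infty$ and $\eta(1+|d|)\to0$. The test $\max|x_i|>z+\eta$ has size $o(1)$. Randomizing it up to level $\alpha$ gives

$$\beta^*\le(1-\alpha)\Phi(z+\eta-s)^m\Phi(z+\eta-t)+o(1)=(1-\alpha)F+o(1).$$

For the opposite inequality, condition each of the first $m+1$ observations to be at most $z$. Then $\beta^*\ge F\mu(A)$, where $\mu$ is the conditional product law under $P_{v^*}$.

Replace the conditioned factors by $N(0,1)$, one at a time, and apply Lemma 4.1 with $K=\{0\}$ and $r=2$. Since $\Phi(z-s)\ge c$, a factor with original mean $y\in\{s,t\}$ changes $\mu(A)$ by at most

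$$C\big(n^{-1}e^{y^2}\Phi(z-2y)\big)^{1/2}.$$

Recall that $n\asymp ze^{z^2/2}$. For $y=t$ the bound is $O(z^{-1/2})$, because

$$e^{y^2}\Phi(z-2y)=\int_{-\infty}^ze^{yx-y^2/2}\varphi(x-y)\,dx\le e^{z^2/2}.$$

For $y=s$ it is $O(e^{-d^2/2}/z)$, so these $m$ factors contribute $O((1+|d|)/z)=o(1)$.

Hence $\mu(A)\to1-\alpha$ and $\beta^*\to(1-\alpha)F_\infty$. Condition (3.1) now holds for some $\varepsilon>0$, and Proposition 3.1 gives the same limit for $\beta_n(\alpha)$.

If $F_\infty$ is $0$ or $1$, multiply both radii by a common factor so that $F$ takes any prescribed value in $(0,1)$. Both $F$ and the minimax error are non-increasing in this factor. Letting the prescribed value tend to $F_\infty$ completes the proof of Theorem 2.

For the corollary, write $s=b(1+\delta_n/k)$ and $t=bw_n$. The sequence $\delta_n$ is bounded, since $1\le(s/b)^p\le k/m$. By (2.2),

$$p\delta_n+w_n^p\to\vartheta,\qquad q\delta_n+w_n^q\to\vartheta .$$

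Hence $\delta_n\to\delta(\vartheta)$. Also $z-b\sim\sqrt{2\log k}$ and $b\sim\sqrt{2\log n}$. Therefore

$$(z-b)(s-b)=(2+o(1))\,\delta_n\frac{\sqrt{\log n\log k}}{k}\to\Theta:=\frac{\sqrt2\,\delta(\vartheta)}{\gamma}.$$

If $\Theta<\infty$, then $m\Phi(s-z)\to\lambda e^\Theta$ and $\Phi(z-t)\to1$. If $\Theta=\infty$, then $m\Phi(s-z)\to\infty$ by monotonicity. In both cases Theorem 2 gives the result.

## 7 Proof of Lemmas 5.1 and 5.2

We use a consequence of the theorem of Prékopa (1973): a convex function of a Gaussian vector has a log-concave distribution function.

### 7.1 The length of the sections

Put $u=H$ if $s\ge H/2$, and $u=s+H^2/(4s)$ otherwise. By (4.4),

$$\frac mn\,e^{su-s^2/2}\ge c\,m\omega(s)\ge c'. \tag{7.1}$$

We show that for every fixed $\eta>0$,

$$\sup_vP_v(T_i>u+\eta)\to0. \tag{7.2}$$

We have $L\ge(m/n)Y_iL'(x_{-i})$. Here $L'$ is the likelihood ratio in dimension $n-1$ for the orbit of $v^*$ with one entry $s$ deleted. Also $L_\alpha\le1/\alpha$. By (7.1), the event $T_i>u+\eta$ implies $L'\le Ce^{-s\eta}$. Since $L'$ is non-decreasing in every $|x_j|$, it suffices to bound the probability of this event under $P_0$.

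First, $P_0(L'>c_1)\ge c_1$ for some $c_1\in(0,1)$. Otherwise $L'\to0$ in probability along a subsequence. Let $v'$ be $v^*$ with one entry $s$ replaced by zero, and let $L''$ be the likelihood ratio of its orbit in $R^n$. Then $E_0|L''-L'|\le2m/n\to0$. So the invariant convex set $A''=\{L''\le1\}$ satisfies

$$P_0(A'')\to1,\qquad P_{v^*}(A'')\le P_{v'}(A'')\to0 .$$

This contradicts (3.1).

The null distribution function of $\log L'$ is thus at most $1-c_1$ at $\log c_1$. By Markov's inequality it is at least $1-c_1/2$ at $\log(2/c_1)$. Log-concavity gives $P_0(L'\le c_1e^{-y})\le e^{-cy}$ for $y>0$, and (7.2) follows.

### 7.2 Proof of Lemma 5.1

Write $T=T_i$. Since $B(v)\ge\varepsilon/2$, there is a constant $C_0$ such that

$$P_v(T\ge v_i-C_0)\ge\varepsilon/3. \tag{7.3}$$

By (7.2), $v_i\le u+C$. We shall prove that for all $y\ge v_i$,

$$P_v(v_i-C_0\le T\le y+1)\ge\begin{cases}c,& s\ge H/2,\ y\ge u,\\ e^{-Cs-s(u-y)_+},& s<H/2.\end{cases} \tag{7.4}$$

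Let us first see that this suffices. By (4.1), $D_i$ is at least $c\varphi(y+1-v_i)$ times the left side of (7.4). Put $\zeta=(u-v_i)_+$ and take $y=v_i+\min(\zeta,s)$. We obtain

$$D_i\ge e^{-C\kappa-J(\zeta)},\qquad J(\zeta)=\begin{cases}\zeta^2/2,&\zeta\le s,\\ s\zeta-s^2/2,&\zeta>s.\end{cases}$$

For $\zeta_0=(u-s)_+$ we have $J(\zeta_0)=-\log\omega(s)\ge\zeta_0\rho(s)/2$. Since $J$ is convex and $J(0)=0$,

$$J(\zeta_0)-J(\zeta)\ge(\zeta_0-\zeta)\rho(s)/2\ge\kappa(\zeta_0-\zeta)/4-1 .$$

Finally $\zeta_0-\zeta\ge v_i-s-C$, and the lemma follows.

The first line of (7.4) is a consequence of (7.2) and (7.3). Now let $s<H/2$. Then $e^{s^2/2}\le n^{1/4}$, and $m\ge cn^{1/4}$ by (4.4). We proceed in three steps.

*Step 1. If $x\in A$ and $x_i=y\ge s$, then increasing $x_i$ by one increases $\ell$ by at least $\Delta=ce^{-s(u-y)_+}$.*

Split the sum in (2.3) as $S_0+S_1+S_2$, where

$$S_0=Z_ie_m(Y_{-i}),\qquad S_1=\sum_{j\ne i}Z_je_m(Y_{-ij}),\qquad S_2=Y_i\sum_{j\ne i}Z_je_{m-1}(Y_{-ij}).$$

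Put $\bar e_l=e_l(Y_{-ij})/\binom{n-2}{l}$. Since $Z_j\ge n^{-1/4}$, on $A$ we have $\bar e_m\le Cn^2\le2^m$. Maclaurin's inequality gives $\bar e_{m-1}\ge\bar e_m^{\,1-1/m}\ge\bar e_m/2$. Together with (7.1), this yields

$$S_2\ge\frac m{2n}Y_iS_1\ge ce^{s(y-u)}S_1 .$$

Furthermore $Z_j\ge Z_ie^{-s^2/2}/Y_i$ and $\sum_{j\ne i}e_m(Y_{-ij})=(n-1-m)e_m(Y_{-i})$. Hence

$$S_2\ge\frac m4\,e^{-s^2/2}S_0\ge cS_0 .$$

The increase of $x_i$ at least doubles $S_2$ and does not decrease $S_0$ or $S_1$. This proves the claim.

*Step 2. Let $I=\{j:v_j\le1\}$. Then $\mathrm{Var}_v(\ell\mid x_{I^c})\le e^{Cs}$ for every value of $x_{I^c}$.*

Let $p_j$ be the posterior probability, under $\pi^*$, that the $j$-th mean is non-zero. Since $\partial_j\ell$ is the posterior mean of that coordinate, $|\partial_j\ell|\le sp_j$.

An arrangement $\theta$ of the absolute values of the means has posterior weight proportional to $\prod_l\cosh\theta_lx_l$. Put $\mathcal N=\{l\in I:|x_l|\ge s\}$. A non-zero entry $\theta_j$ can be moved to at least $|\mathcal N|-m-1$ vacant positions in $\mathcal N$. Each move divides the weight by at most $e^{s(|x_j|-s)_+}$. Each new arrangement arises at most $m+1$ times. Therefore

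$$p_j\,(|\mathcal N|-m-1)\le(m+1)\,e^{s(|x_j|-s)_+}.$$

Put $N_0=n\Phi(-s)/2$, so that $N_0\ge n^{2/3}$. The Chernoff bound gives $P_v(|\mathcal N|<N_0)\le e^{-cN_0}$. For $j\in I$ we have $E_ve^{2s(|x_j|-s)_+}\le1+2e^{2s}$. By (4.4),

$$n(m/N_0)^2\le Cs^2(m\omega(s))^2\le Cs^4 .$$

It follows that $E_v\big(\sum_{j\in I}(\partial_j\ell)^2\mid x_{I^c}\big)\le e^{Cs}$. The Gaussian Poincaré inequality, $\mathrm{Var}f\le E|\nabla f|^2$, gives the claim.

*Step 3. Proof of the second line of (7.4).*

Fix $x_i=y$ and condition on the other coordinates in $I^c$. Let $G$ be the conditional distribution function of $\ell$ under $P_v$, and put $\ell_\alpha=\log L_\alpha$. By monotonicity,

$$G(\ell_\alpha)\le G_0:=P_0(A\mid x_{I^c}).$$

Under $P_0$ the variable $G_0$ has mean $1-\alpha$ and variance $O(n^{-1/2})$. Indeed, there are $\lfloor\sqrt n\rfloor$ disjoint blocks of size $|I^c|$. The centred conditional expectations of $\mathbf 1_A$ given these blocks are mutually orthogonal projections of equal norm, so Bessel's inequality applies.

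Thus $P_0(G_0>1-\varepsilon/2)=o(1)$. The function $G_0$ is non-increasing in the absolute value of each argument. Fixing $x_i=y\ge1$ and passing to $P_v$ therefore multiplies this probability by at most $1/P(|\xi_1|\le1)$. So $G(\ell_\alpha)\le1-\varepsilon/2$ outside an event of probability $o(1)$, uniformly in $v$ and $y$.

Suppose that $0<G(\ell_\alpha)\le1-\varepsilon/2$. Let $\eta$ be the right derivative of the concave function $\log G$ at $\ell_\alpha$. To the right of $\ell_\alpha$, the conditional law has mass at least $\varepsilon/2$ and density at most $\eta$. Its variance is therefore at least $c/\eta^2$, and Step 2 gives $\eta\ge e^{-Cs}$. By concavity,

$$G(\ell_\alpha)-G(\ell_\alpha-\Delta)\ge(1-e^{-\eta\Delta})\,G(\ell_\alpha)\ge e^{-Cs}\Delta\,G(\ell_\alpha).$$

By Step 1, the event $\ell_\alpha-\Delta<\ell\le\ell_\alpha$ at $x_i=y$ implies $y\le T<y+1$. Taking expectations gives

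$$P_v(y\le T<y+1)\ge e^{-Cs}\Delta\,\big(P_v(T\ge y)-o(1)\big).$$

If $P_v(T\ge y)\ge\varepsilon/6$, this proves (7.4). Otherwise (7.3) gives $P_v(v_i-C_0\le T<y)\ge\varepsilon/6$, and (7.4) holds again. ∎

### 7.3 Proof of Lemma 5.2

Take $i=2$ and $j=3$. For the first assertion alone, the same argument is applied to two coordinates instead of three.

*The case $\kappa=O(1)$.* Here $u=H$. Let $v\in U$ and $v_l=H+O(1)$. Split the factor $N(v_l,1)$ of $P_v$ at the points $H\pm\eta$.

By (7.2), the upper part contributes $o(1)$ to $B(v)$. The middle part contributes at most $\eta$. The lower part differs from $\Phi(H-\eta-v_l)N(0,1)$ by a signed measure of mass zero. Its norm in Lemma 4.1, with $r=2$, is at most $Ce^{(H-\eta)^2/4}=o(\sqrt n)$. Letting $\eta\to0$ gives

$$B(v)=\Phi(H-v_l)\,B(v|_{v_l=0})+o(1).$$

Apply this to the three coordinates in turn. With $B_0=B(0,0,0,v_4,\dots,v_n)\ge\varepsilon/2$, we get

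$$B(H+h_1,H+h_2,H+h_3,v_4,\dots,v_n)=B_0\prod_{l=1}^3\Phi(-h_l)+o(1),$$

uniformly for bounded $h_l$. The partial derivatives of $B$ of each fixed order are bounded by absolute constants. By interpolation, the relation may therefore be differentiated.

For the product on the right, $D_l$ equals the product itself times $\varphi(h_l)/\Phi(-h_l)$. This ratio has strictly positive first and second derivatives on the whole line (Sampford, 1953). Hence $D_1$, $D[1,2]$ and $D[1,2,3]$ all lie between positive constants.

*The case $\kappa\to\infty$.* Write

$$D_1(y_1,y_2,y_3,v_4,\dots,v_n)=f(y_1)+R(y_1,y_2,y_3),\qquad f(y)=D_1(y,0,0,v_4,\dots,v_n).$$

By (4.2) and (4.5), the function $R$ and its derivatives of order at most two are bounded on $[0,s+M]^3$ by $e^{C\kappa}\omega(s)^2$. By Lemma 5.1 and (4.4), this is $o(D_1(v))$.

According to (4.1), $f(y)=E\,K(T,y)$, where the law of $T\ge0$ does not depend on $y$ and

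$$K(T,y)=\varphi(T-y)(1-e^{-2Ty}).$$

Put

$$f_1(y)=E\big[\varphi(T-y);\ T>s+M+2\big],\qquad f_2=f-f_1 .$$

By (4.5) and Lemma 5.1 we can fix $M'\ge M+1$ so large that $y'=s-M'$ satisfies $f(y')\le C\Omega(y')=o(D_1(v))$.

Let $|y-s|\le M$ and $0\le h\le2$; here derivatives of order zero have their usual meaning. For $T\le s+M+2$,

$$\frac{|\varphi^{(h)}(T-y)|}{\varphi(T-y')}=|He_h(T-y)|\,e^{(y-y')(T-(y+y')/2)}\le C .$$

The factor $1-e^{-2Ty}$ and its first two derivatives in $y$ are bounded by $C(1-e^{-2Ty'})$. For $T>s+M+2$ we have $|\varphi^{(h)}(T+y)|\le C\varphi(T)\le CK(T,y')$. Consequently

$$|f_2^{(h)}(y)|\le Cf(y')=o(D_1(v)).$$

The mean value formulas of Section 5.1 now give

$$D_1=f_1(v_1)+o(D_1),\quad D[1,2]=f_1[v_1,v_2]+o(D_1),\quad D[1,2,3]=f_1[v_1,v_2,v_3]+o(D_1). \tag{7.5}$$

It remains to treat $\chi(y)=\varphi(T-y)$ with $T>s+M+2$. For $y\le s+M$ we have $\chi'\ge2\chi$, $\chi''\ge0$ and $\chi'''\ge0$. So the first and second divided differences of $\chi$ are non-decreasing in each node. With $w=v_1-M-1$,

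$$\chi[v_1,v_2]\ge\chi[v_1,w]\ge\frac{1-e^{-2}}{M+1}\,\chi(v_1).$$

Also $\chi[v_2,w]\le\chi(v_2)\le\chi'(v_2)/2\le\chi[v_1,v_2]/2$. Hence

$$\chi[v_1,v_2,v_3]\ge\chi[v_1,v_2,w]\ge\frac{\chi[v_1,v_2]}{2(M+1)} .$$

Taking expectations and using (7.5) proves both assertions. ∎

## References

von Bahr, B. and Esseen, C.-G. (1965). *Inequalities for the rth absolute moment of a sum of random variables, $1\le r\le2$.* Ann. Math. Statist., v. 36, 299–303.

Baraud, Y. (2002). *Non-asymptotic minimax rates of testing in signal detection.* Bernoulli, v. 8, 577–606.

Berry, D.W. and Sanders, B.C. (2003). *Bounds on general entropy measures.* arXiv:quant-ph/0305059.

Burnashev, M.V. (1979). *On the minimax detection of an inaccurately known signal in a white Gaussian noise background.* Theory Probab. Appl., v. 24, 107–119.

Burnashev, M.V. and Begmatov, I.A. (1990). *On a problem of signal detection leading to stable distributions.* Theory Probab. Appl., v. 35, 556–560.

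Chhor, J., Mukherjee, R. and Sen, S. (2022). *Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates.* arXiv:2211.08580.

Collier, O., Comminges, L. and Tsybakov, A.B. (2017). *Minimax estimation of linear and quadratic functionals on sparsity classes.* Ann. Statist., v. 45, 923–958.

Donoho, D. and Jin, J. (2004). *Higher criticism for detecting sparse heterogeneous mixtures.* Ann. Statist., v. 32, 962–994.

Ingster, Yu.I. (1997). *Some problems of hypothesis testing leading to infinitely divisible distributions.* Math. Methods Statist., v. 6, 47–69.

Ingster, Yu.I. (1998). *Minimax detection of a signal for $l^n$-balls.* Math. Methods Statist., v. 7, 401–428. Statements and numbering are quoted from the preprint *Minimax detection of a signal for $l_q^n$-balls with $l_p^n$-balls removed.*

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

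Mukherjee, R. and Sen, S. (2020). *On minimax exponents of sparse testing.* arXiv:2003.00570.

Pinelis, I. (2010). *Schur²-concavity properties of Gaussian measures, with applications to hypotheses testing.* arXiv:1006.0502.

Prékopa, A. (1973). *On logarithmic concave measures and functions.* Acta Sci. Math. (Szeged), v. 34, 335–343.

Sampford, M.R. (1953). *Some inequalities on Mill's ratio and related functions.* Ann. Math. Statist., v. 24, 130–132.
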